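# Optimum Level Set Estimation Under a Power Constraint Without the Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—Level set estimation (LSE) asks at which times a signal exceeds a threshold. For a Gaussian process (GP) with exponential covariance, Wang, Wu, Yang and Lin found the exact error probability of uniform sampling followed by GP regression. It is of order $P_0^{-1/4}$ for a sensor of power $P_0$. We determine what can be achieved when the marginal law and the covariance are kept but joint Gaussianity is dropped. For each positive threshold, we construct one stationary ergodic process with continuous paths, standard normal marginals and exactly the same covariance. With the sensing energy and noise variance fixed and positive, its smallest error is of order $P_0^{-1/6}$ for GP regression. For analog transmission with arbitrary estimators, it is of order $P_0^{-1/5}$ under fixed schedules and $P_0^{-1/4}$ under adaptive ones. For coded transmission with feedback, the two orders are $P_0^{-1/3}$ and $P_0^{-1/2}$. Explicit policies attain these five orders for every stationary process with the given marginal law and covariance, so they are minimax up to constants. We also find the five orders when the standardized $p$-th moment of the increments is bounded by any constant above its Gaussian value. For every finite $p\ge2$, GP regression is polynomially suboptimal at every sampling rate.**

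## I. Introduction

Many monitoring systems need to know only when a quantity, such as a pollutant concentration or a temperature, is above a limit. Recovering that set of times from noisy samples is called level set estimation (LSE). A wireless sensor pays both to take a sample and to send it, so the accuracy of LSE is limited by its power.

Wang, Wu, Yang and Lin [1] analyzed this tradeoff for a Gaussian process (GP) with covariance $\rho^{|t-t'|}$; see also [2]. They showed that thresholding the GP regression is optimal, computed its error under uniform sampling, and optimized the sampling rate. Their formulas give an error of order $P_0^{-1/4}$ at high power $P_0$. Adaptive sensing has also been studied under GP priors [3], [4].

A second line of work gives worst-case guarantees for deterministic functions. It covers passive sampling [5], [6], Besov smoothness [7], and active sampling under Hölder smoothness [8], [9]. The hard functions in the minimax lower bounds change with the budget and have no prescribed marginal law or covariance. The active methods also return to earlier locations, which a sensor sampling in time cannot do. Closest in spirit to our example, Bevilacqua and Araya [10] give a continuous non-Gaussian process with Matérn covariance for which a nonlinear predictor improves on kriging in mean squared error (MSE).

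For MSE, the GP prior is a safe assumption, since the error of linear regression depends only on the covariance. In this paper, we show that it is not safe for LSE, and we find the exact order of the loss. For a given positive threshold, we construct a process with the marginal law and covariance of [1] that occasionally oscillates rapidly around the threshold. It can be taken arbitrarily close to the GP in mean square. This single process is least favorable, up to constants, at all sufficiently high powers and for five sensing architectures, even when its law is known to the designer. On it, GP regression is polynomially worse than thresholding each sample separately. Over all processes with this marginal law and covariance, adaptive analog sensing recovers the order $P_0^{-1/4}$ of [1] and cannot improve on it.

Several of our tools are borrowed. Bumps with random signs and margin inequalities are standard in classification [6]. Combining many scales in one distribution is familiar from individual lower bounds [11]. Refining a partition near the threshold follows [8], [9]. The new ingredients are a construction that keeps the marginal law and covariance exact, the lower bound for GP regression, and the analysis of forward-only refinement under moment assumptions.

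## II. System Model

We monitor a random event $x(t)$ with a fixed threshold $\gamma>0$. Let $Z\sim\mathcal N(0,1)$ have density $\phi$, and write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Fix $2\le p<\infty$ and $K>\|Z\|_p$.

**Assumptions 1** *The class $\mathcal C$ consists of the measurable, strictly stationary processes such that, for all $t,t'$:*

1) $x(t)\sim\mathcal N(0,1)$;
2) $\mathbb E[x(t)x(t')]=k(t-t')$, *where* $k(t)=e^{-|t|}$;
3) $\|x(t)-x(t')\|_p\le K\|x(t)-x(t')\|_2$.

The GP of [1] belongs to $\mathcal C$. For $p=2$, the third condition is vacuous.

A *policy* operates as follows on each horizon $[0,T]$. Having received $y_1,\dots,y_{i-1}$, the fusion center (FC) either stops or requests a sample at a later instant $t_i$. The sensor sends a symbol $u_i$, which may depend on its samples so far and, through feedback, on $y_1,\dots,y_{i-1}$. The FC receives
$$y_i=u_i+\xi_i,$$
where the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $x$. After an almost surely finite number $N$ of samples, the FC uses $\mathbf y=(y_1,\dots,y_N)$ to form an estimate $\hat{\mathcal S}$ of $\mathcal S=\{t\in[0,T]:x(t)>\gamma\}$. All decisions may use a shared independent random seed.

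Each sample costs a sensing energy $E_c$. The error probability and the power constraint are
$$\mathcal J=\limsup_{T\to\infty}\frac{\mathbb E|\mathcal S\,\Delta\,\hat{\mathcal S}|}{T},\qquad \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{i=1}^N(E_c+u_i^2)\le P_0. \tag{1}$$

As in [1], put $\gamma_0=P_0/\sigma^2$ and $d_c=E_c/P_0$. We assume $\gamma_0\ge1$ and $0\le d_c\le1$, and we scale the symbols so that $\sigma=1$. A general $\rho\in(0,1)$ reduces to $\rho=e^{-1}$ by rescaling time, which multiplies $d_c$ and divides $\gamma_0$ by $\ln(1/\rho)$.

A policy is *analog* if $u_i=\sqrt{E_i}\,x(t_i)$, with $E_i$ chosen by the FC. A quantity is *fixed* if it depends on the seed alone; fixed instants include a fixed $N$. The design of [1] uses $t_i=id$ and $E_i=E=\gamma_0(d-d_c)$ for a period $d>d_c$. It outputs $\{t:\hat m(t)>\gamma\}$, where
$$\hat m(t)=\sum_i w_i(t)\frac{y_i}{\sqrt E},\qquad \mathbf w(t)=(\mathbf R+E^{-1}\mathbf I)^{-1}\mathbf r(t), \tag{2}$$
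with $R_{ij}=k(t_i-t_j)$ and $r_i(t)=k(t-t_i)$.

Define
$$\kappa=2+2/p\in(2,3].$$
Table I lists five classes of policies and the error orders that we will establish for them.

**Table I. Policy classes and error orders**

| Class | Policies | Order $\mathcal E_m$ |
|---|---|---|
| $\Pi_1$ | Design of [1], any period $d$ | $d_c^{1/\kappa}+\gamma_0^{-1/(2\kappa)}$ |
| $\Pi_2$ | Analog, fixed instants and gains | $d_c^{1/\kappa}+\gamma_0^{-1/(\kappa+2)}$ |
| $\Pi_3$ | All analog policies | $d_c^{1/(\kappa-1)}+\gamma_0^{-1/(\kappa+1)}$ |
| $\Pi_4$ | Any encoder, fixed instants | $d_c^{1/\kappa}+\gamma_0^{-1/(\kappa-1)}$ |
| $\Pi_5$ | All policies | $d_c^{1/(\kappa-1)}+\gamma_0^{-1/(\kappa-1)}$ |

Throughout, $c$ and $C$ are positive constants that depend only on $(\gamma,p,K)$ and may change from line to line.

## III. A Least Favorable Process

In this section, we first build a process that has normal marginals and oscillates around $\gamma$. We then insert short pieces of it into a Gaussian background, whose spectrum is chosen to make the total covariance exactly $k$.

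Let $\psi(s)=(2\min\{s,1-s\})^{2/3}$ on $[0,1]$, and $\psi=0$ elsewhere. Let $A,V$ be uniform on $(0,1)$ and let $s_l$, $l\in\mathbb Z$, be uniform signs, all independent. With $\lambda=\min\{\gamma,1\}/2$, define the stationary process
$$W(t)=\gamma+\lambda A\sum_l s_l\,\psi(tA^{-\kappa}-V-l). \tag{3}$$
Thus a pulse of height $\lambda a$ lasts for a time $a^\kappa$.

The variable $\psi(V)$ has density $\frac32\sqrt w$ on $[0,1]$. Hence the density $f_W$ of $W(0)$ is supported on $[\gamma-\lambda,\gamma+\lambda]$, and
$$f_W(\gamma+\lambda w)=\frac1\lambda\int_{|w|}^1\frac{3}{4a}\sqrt{\frac{|w|}a}\,da\le\frac3{2\lambda}.$$
We can therefore fix $\theta\in(0,1)$ with $\theta f_W\le\phi$. Let the process $X$ equal $W$ with probability $\theta$. Otherwise, let it be a random constant with density $(\phi-\theta f_W)/(1-\theta)$. Then $X$ is stationary and continuous, and $X(t)\sim\mathcal N(0,1)$.

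**Lemma 1** *We have $\|X(t)-X(0)\|_p\le C\sqrt{|t|}$. Moreover, $\mathbb E[X(0)X(t)]=k_0+k_1(t)$, where $k_0$ is a constant and $k_1$ has a spectral density bounded by $C(1+|\omega|)^{-2}$.*

*Proof:* The function $\sum_l s_l\psi(\cdot-l)$ is bounded by one and is Hölder of order $2/3$, uniformly in the signs. Substitute $h=a^\kappa$, so that $a^{p+1}=h^{p/2}$. For $t>0$,
$$\begin{aligned}\mathbb E|X(t)-X(0)|^p&\le C\int_0^1a^p\min\{1,t/a^\kappa\}^{2p/3}\,da\\&\le C\int_0^\infty h^{p/2-1}\min\{1,t/h\}^{2p/3}\,dh\le Ct^{p/2}.\end{aligned}$$

Write $(f\star f)(t)=\int f(s)f(s+t)\,ds$. Since the signs are independent, the covariance has the stated form with
$$k_1(t)=\theta\lambda^2\int_0^1a^2(\psi\star\psi)(t/a^\kappa)\,da.$$
Using $a^2\le a^{\kappa-1}$, its spectral density is
$$\frac{\theta\lambda^2}{2\pi}\int_0^1a^{2+\kappa}|\hat\psi(a^\kappa\omega)|^2\,da\le C\int_0^1h|\hat\psi(h\omega)|^2\,dh.$$
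The last integral is bounded. It is also at most $\omega^{-2}\int_0^\infty s|\hat\psi(s)|^2ds$, and this integral is finite because $\psi,\psi'\in L^2$. ■

Fix a smooth function $\vartheta:\mathbb R\to[0,\pi/2]$ that is supported in $(0,1)$ and equals $\pi/2$ on $[1/4,3/4]$. Take the following independent objects:

- a phase $U$, uniform on $(0,1)$;
- Bernoulli variables $B_j$ with mean $\eta$, and copies $X_j$ of $X$, for $j\in\mathbb Z$;
- a centered stationary Gaussian process $G$, whose covariance $k_G$ is to be chosen.

With $\tau_j=t-U-j$, define
$$M(t)=\sum_jB_j\,[1-\cos\vartheta(\tau_j)],\qquad D(t)=\sum_jB_j\,X_j(\tau_j)\sin\vartheta(\tau_j),$$
$$x^*(t)=[1-M(t)]\,G(t)+D(t). \tag{4}$$

**Theorem 1** *For every sufficiently small $\eta>0$, the covariance $k_G$ can be chosen so that $x^*$ belongs to $\mathcal C$, is ergodic and has continuous paths. In addition, $x^*$ can be coupled with a centered GP $x^\circ$ of covariance $k$ so that $\mathbb E(x^*(t)-x^\circ(t))^2\le C\eta$ for all $t$.*

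*Proof:* We begin with the covariance. Put $\chi=\sin\vartheta$ and
$$b(t)=\mathbb E[(1-M(0))(1-M(t))],\qquad g=(\chi\star\chi)(k_0+k_1).$$
The processes $G$ and $X_j$ are independent and centered, so $x^*$ has covariance $bk_G+\eta g$. We must therefore take
$$k_G=(k-\eta g)/b \tag{5}$$
and show that this function is positive definite.

For $f(t)=\int e^{\mathrm i\omega t}\mu(d\omega)$, define
$$\|f\|_{\mathsf A}=\int(1+|\omega|)^2|\mu|(d\omega),\qquad \|f\|_{\mathsf B}=\operatorname*{ess\,sup}_\omega\,(1+|\omega|)^2\Big|\frac{d\mu}{d\omega}\Big|,$$
where the second norm requires $\mu$ to have a density. Since $1+|\omega+\omega'|\le(1+|\omega|)(1+|\omega'|)$,
$$\|f_1f_2\|_{\mathsf A}\le\|f_1\|_{\mathsf A}\|f_2\|_{\mathsf A},\qquad \|f_1f_2\|_{\mathsf B}\le\|f_1\|_{\mathsf A}\|f_2\|_{\mathsf B}. \tag{6}$$
The smooth, compactly supported function $\chi\star\chi$ has both norms finite. Lemma 1 then gives $\|g\|_{\mathsf B}\le C$.

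The spectral measure of $\mathbb E[M(0)M(t)]$ is nonnegative, with mass $\mathbb EM(0)^2$ and second moment $\mathbb EM'(0)^2$. Hence
$$\|1-b\|_{\mathsf A}\le2\mathbb EM(0)+2\mathbb EM(0)^2+2\mathbb EM'(0)^2\le C\eta.$$
For small $\eta$, the geometric series in $1-b$ gives $\|1/b-1\|_{\mathsf A}\le C\eta$.

The spectral density of $k$ is $S(\omega)=1/[\pi(1+\omega^2)]$, and $1/\pi\le(1+|\omega|)^2S(\omega)\le2/\pi$. By (5) and (6), $\|k_G-k\|_{\mathsf B}\le C\eta$. Thus the real, even function $k_G$ has a spectral density $S_G$ with
$$|S_G/S-1|\le C\eta. \tag{7}$$
For small $\eta$ this density is positive, so $G$ exists and Assumption 2) holds.

Next, $\cos^2+\sin^2=1$ gives $b(0)+\eta g(0)=1$, so $k_G(0)=1$. Given $U$ and the $B_j$, the value $x^*(t)$ is a combination of independent standard normal variables whose squared coefficients sum to one. This proves Assumption 1).

Let $\delta$ denote the increment over a lag $t>0$. By (7),
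$$\|\delta G\|_p\le(1+C\eta)\|Z\|_p\|\delta x^*\|_2.$$
Given $U$, at most two indices $j$ contribute to $\delta(MG)$ and $\delta D$, and each contribution carries a factor $B_j$. Since $\vartheta$ is smooth, Lemma 1 gives
$$\|\delta(MG)\|_p+\|\delta D\|_p\le C\eta^{1/p}\min\{1,\sqrt t\}\le C\eta^{1/p}\|\delta x^*\|_2.$$
As $K>\|Z\|_p$, Assumption 3) holds for small $\eta$.

By (7), $G$ has a continuous version, so $x^*$ is continuous. The pair $(M,D)$ consists of i.i.d. unit blocks with a uniform phase, so it is stationary and ergodic. The Gaussian process $G$ has a spectral density, so it is mixing. The product of an ergodic flow and a mixing flow is ergodic, and hence so is $x^*$.

Finally, generate $G$ and $x^\circ$ from the same white noise, using the filters $\sqrt{S_G}$ and $\sqrt S$. Then $\mathbb E(G(t)-x^\circ(t))^2\le C\eta^2$ by (7), while $\mathbb E(x^*(t)-G(t))^2\le C\eta$. ■

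From now on $\eta$ is fixed in terms of $(\gamma,p,K)$. Any smaller value also works, with smaller constants in the lower bounds. The process $x^*$ does not depend on $\gamma_0$ or $d_c$.

## IV. Optimal Sampling and Estimation

In this section, we first bound the error of all policies on $x^*$. We then treat GP regression, and finally give policies that match the lower bounds throughout $\mathcal C$.

### A. Lower Bounds on the LSE Error Probability

Fix a scale $0<\epsilon\le1/8$. Call the slot $U+j+[0,1)$ *critical* if $B_j=1$ and $X_j$ has the form (3) with $A\in[\epsilon,2\epsilon]$. Each slot is critical with probability $\eta\theta\epsilon$, independently of $U$.

Consider a critical slot contained in $[0,T]$. A *cell* is the open interval occupied by one of its pulses, provided that this interval lies in $U+j+[1/4,3/4]$. The length $h$ of a cell satisfies
$$\epsilon^\kappa\le h\le(2\epsilon)^\kappa\le1/16.$$
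In each such slot, the cells that have an adjacent cell on both sides have total length at least $1/2-4/16=1/4$. At least $T-2$ slots lie in $[0,T]$.

Let $\mathcal H$ be the union of all cells and let $n$ be their number. For $T\ge4$ and every $t$,
$$\mathbb En\ge c\,\epsilon^{1-\kappa}T,\qquad \mathbb P(t\in\mathcal H)\le\epsilon. \tag{8}$$
On a cell, $x^*-\gamma$ has the sign of the pulse, and
$$|x^*(t)-\gamma|\le\epsilon\min\{\gamma,1\}. \tag{9}$$

Let $\mathbf s$ be the vector of signs of the cells. Let $\mathcal G$ contain the seed and all randomness in (4) other than $\mathbf s$. Given $\mathcal G$, these signs are independent and uniform. Write $I=I(\mathbf s;\mathbf y\mid\mathcal G)$, in nats.

**Lemma 2** *For $T\ge4$, every policy applied to $x^*$ satisfies*
$$\mathbb E|\mathcal S\,\Delta\,\hat{\mathcal S}|\ge c\,\epsilon T-\tfrac12\epsilon^\kappa I. \tag{10}$$
*If each $\bar u_i$ is a function of $\mathcal G$ and $y_1,\dots,y_{i-1}$, then*
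$$I\le\mathbb E\,\#\{i\le N:t_i\in\mathcal H\},\qquad I\le\tfrac12\,\mathbb E\sum_{i\le N}(u_i-\bar u_i)^2. \tag{11}$$

*Proof:* Let $\pi_l$ be the smaller of the two posterior probabilities of the $l$-th sign given $(\mathcal G,\mathbf y)$. Every point of the $l$-th cell is misclassified with conditional probability at least $\pi_l$. Thus the expected error is at least $\epsilon^\kappa\,\mathbb E\sum_l\pi_l$. Independence of the signs and Pinsker's inequality give
$$I\ge2\,\mathbb E\sum_l(\tfrac12-\pi_l)^2\ge\tfrac12\mathbb En-2\,\mathbb E\sum_l\pi_l.$$
Together with (8), this proves (10).

The noise sequence $\boldsymbol\xi$ is independent of $(\mathbf s,\mathcal G)$, so $I\le I(\mathbf s;\mathbf y\mid\mathcal G,\boldsymbol\xi)$. Given $(\mathcal G,\boldsymbol\xi)$, the policy is a decision tree that reads one sign whenever it first samples a cell, and $\mathbf y$ is a function of the leaf. A leaf of depth $r$ has probability $2^{-r}$. The entropy of the leaf is therefore $\ln2$ times its expected depth, which proves the first bound in (11).

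For the second bound, extend the transmission with $u_i=\bar u_i=0$ for $i>N$. The event $\{i\le N\}$ is determined by the seed and the earlier outputs. The Gaussian channel bound $\frac12\ln(1+P)\le P/2$ for an input of second moment $P$ [12] gives
$$I(\mathbf s;y_i\mid\mathcal G,y_1,\dots,y_{i-1})\le\tfrac12\mathbb E(u_i-\bar u_i)^2.$$
Summing over $i$ by the chain rule completes the proof. ■

**Theorem 2** *For $m=2,\dots,5$, every policy in $\Pi_m$ that meets the power constraint on $x^*$ has $\mathcal J\ge c\,\mathcal E_m$ on $x^*$.*

*Proof:* For large $T$, (1) gives $d_c\,\mathbb EN\le2T$ and $\mathbb E\sum u_i^2\le2\gamma_0T$. We obtain five bounds from (11), omitting the first two if $d_c=0$.

1) For every policy, $I\le\mathbb EN\le2T/d_c$.
2) For fixed instants, (8) improves this to $I\le2\epsilon T/d_c$.
3) For every policy, the choice $\bar u_i=0$ gives $I\le\gamma_0T$.
4) For an analog policy, take $\bar u_i=\sqrt{E_i}\,\bar x(t_i)$, where $\bar x=\gamma$ on $\mathcal H$ and $\bar x=x^*$ elsewhere. The function $\bar x$ is determined by $\mathcal G$. By (9), $(u_i-\bar u_i)^2\le4\epsilon^2u_i^2$. Hence $I\le4\epsilon^2\gamma_0T$.
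5) For an analog policy with fixed instants and gains, $\mathbb E\sum E_i=\mathbb E\sum u_i^2$. By (8) and (9), $\mathbb E(x^*(t)-\bar x(t))^2\le\epsilon^3$. Hence $I\le\epsilon^3\gamma_0T$.

Each bound has the form $I\le4\epsilon^aQT$, with $a\in\{0,1,2,3\}$ and $Q\in\{1/d_c,\gamma_0\}$. Take $\epsilon=c'Q^{-1/(\kappa-1+a)}$ with a sufficiently small $c'\le1/8$. Then (10) yields
$$\mathcal J\ge c\,Q^{-1/(\kappa-1+a)}.$$
Bounds 2) and 5) give $\mathcal E_2$, and bounds 1) and 4) give $\mathcal E_3$. Likewise, 2) and 3) give $\mathcal E_4$, and 1) and 3) give $\mathcal E_5$. ■

The proof does not use the ordering of the instants, so the bounds would hold even if the sensor could sample the past. Bound 2), with $N\le T/d+1$, also shows that uniform sampling with period $d$ has
$$\mathcal J\ge c\min\{1,d\}^{1/\kappa} \tag{12}$$
on $x^*$, whatever the encoder and estimator.

### B. Error Probability of GP Regression

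GP regression averages over a time of order $\gamma_0^{-1/2}$, however fast the sensor samples. We show that this erases pulses that the data could resolve.

**Lemma 3** *For $N\ge2$, the weights in (2) are positive and their sum is at most one. If $d\le1$, then*
$$w_i(t)\le e^{3\sqrt{\gamma_0}\,|t_i-t_j|}\,w_j(t)\quad\text{for all }i,j.$$

*Proof:* The vector $\mathbf a=\mathbf R^{-1}\mathbf r(t)$ contains the noiseless interpolation weights of the Gauss–Markov process. For $t\in[t_j,t_{j+1}]$, its only possibly nonzero entries are
$$\frac{\sinh(t_{j+1}-t)}{\sinh d}\quad\text{and}\quad\frac{\sinh(t-t_j)}{\sinh d}.$$
Outside $[t_1,t_N]$, it has one nonzero entry, which lies in $(0,1)$. Thus $\mathbf a$ is nonnegative and nonzero, with sum at most one.

Put $q=e^{-d}$ and $\nu=(1-q^2)E$. The tridiagonal form of $\mathbf R^{-1}$ turns (2) into $\mathbf F\mathbf w=\nu\mathbf a$. Here $\mathbf F$ is tridiagonal, with off-diagonal entries $-q$ and diagonal entries $1+q^2+\nu$, except that the first and last diagonal entries are $1+\nu$.

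This matrix is irreducible and strictly diagonally dominant, with nonpositive off-diagonal entries. Its inverse is therefore entrywise positive, so $\mathbf w>0$. Its column sums are at least $\nu$, so $\sum w_i\le1$.

Let $\Lambda\ge1/q$ solve $q(\Lambda+\Lambda^{-1})=1+q^2+\nu$. The first row gives $qw_2\le(1+\nu)w_1\le q\Lambda w_1$. If $w_i\le\Lambda w_{i-1}$ and $i<N$, row $i$ gives
$$qw_{i+1}\le(1+q^2+\nu-q/\Lambda)\,w_i=q\Lambda w_i.$$
The same induction from the last row gives $w_{i-1}\le\Lambda w_i$. Finally, for $d\le1$,
$$(\ln\Lambda)^2\le\Lambda+\Lambda^{-1}-2=\frac{(1-q)^2+\nu}{q}\le e\,d^2(1+2\gamma_0)\le9\gamma_0d^2.\qquad■$$

**Theorem 3** *For every period $d>d_c$, GP regression has $\mathcal J\ge c\,\mathcal E_1$ on $x^*$. With $d=d_c+\gamma_0^{-1/2}$, it has $\mathcal J\le C\,\mathcal E_1$ on every $x\in\mathcal C$.*

*Proof:* The term $d_c^{1/\kappa}$ in the lower bound follows from (12). For the other term, define $\epsilon$ by $\epsilon^\kappa=\gamma_0^{-1/2}/512$, so that $\epsilon\le1/8$. If $d>\epsilon^\kappa/40$, then (12) again suffices. We may therefore assume $d\le\epsilon^\kappa/40$.

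Let $t$ lie in a cell of length $h$ that has an adjacent cell on both sides. Denote its sign by $s_0$ and the adjacent signs by $s_\pm$. Given $\mathcal G$,
$$\hat m(t)-\gamma=\alpha_0s_0+\alpha_-s_-+\alpha_+s_++Y,$$
where $Y$ is independent of these three signs. Each coefficient $\alpha$ is $\lambda A$ times the weighted sum of the sampled values of $\psi$ in the corresponding cell.

The function $\psi$ has integral $3/5$ and total variation $2$. Each unweighted sum is therefore within $2$ of $3h/(5d)$, which is at least $24$. Also $h\le\gamma_0^{-1/2}/64$, so by Lemma 3 the weights in the three cells differ by a factor of at most $e^{9/64}$. Hence
$$\alpha_0\le\tfrac{26}{22}\,e^{9/64}\,\alpha_\pm<2\alpha_\pm,$$
and so $\alpha_0<\alpha_-+\alpha_+$.

If $Y\le0$, the pattern $(s_-,s_0,s_+)=(-,+,-)$ causes an error at $t$. If $Y>0$, the pattern $(+,-,+)$ does. The conditional error probability at $t$ is thus at least $1/8$. Such points occupy a length of at least $1/4$ in each critical slot in $[0,T]$, so
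$$\mathcal J\ge\eta\theta\epsilon/32\ge c\,\gamma_0^{-1/(2\kappa)}.$$

For the upper bound, put $v=x-\gamma$. Every $x\in\mathcal C$ satisfies, for all $a>0$,
$$\mathbb P(|v(t)|\le a)\le a,\qquad \mathbb E|v(t)-v(t')|^p\le C|t-t'|^{p/2}. \tag{13}$$
The estimator $\hat m(t)$ minimizes the MSE among linear estimators, and its MSE is
$$\sigma_e^2=\Big(1-\sum_iw_i\Big)+\sum_iw_i\,[1-k(t-t_i)]\le1.$$
Both terms are nonnegative by Lemma 3. Decompose the estimation error as
$$\hat m(t)-x(t)=\sum_iw_i\,[x(t_i)-x(t)]-\Big(1-\sum_iw_i\Big)x(t)+\sum_i\frac{w_i\xi_i}{\sqrt E}.$$
By Assumption 3) and the Cauchy–Schwarz inequality, the first term has $L^p$ norm at most $\sqrt2K\sigma_e$. Each of the other two terms is normal with variance at most $\sigma_e^2$. Thus $\|\hat m(t)-x(t)\|_p\le C\sigma_e$.

For the stated period, comparison with the nearest sample gives $\sigma_e^2\le2d+1/E\le3d$. An error at $t$ requires $|v(t)|\le a$ or $|\hat m(t)-x(t)|\ge a$. Its probability is therefore at most $a+Cd^{p/2}a^{-p}$. Taking $a=d^{1/\kappa}$ gives $\mathcal J\le Cd^{1/\kappa}\le C\mathcal E_1$. ■

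### C. Optimum Sampling Policies

For $\Pi_2$, we use *sample and hold*. The sensor samples uniformly with period $d$ and gain $E=\epsilon^{-2}$. The FC places $[t_i,t_i+d)$ in $\hat{\mathcal S}$ exactly when $\epsilon y_i>\gamma$.

For the other classes, the sensor waits longer when the signal is far from the threshold. Given $0<\epsilon<1$, put
$$a_l=4^l\epsilon,\qquad h_l=8^l\epsilon^\kappa,$$
and let $L$ be the least integer with $a_L\ge1$. We use two modes of transmission.

- *Analog mode:* $\beta=1$. The sensor sends $u=x/\epsilon$, and the FC forms $z=y-\gamma/\epsilon$.
- *Coded mode:* $\beta=1/8$. The sensor sends $u=\operatorname{sgn}(v)|v/\epsilon|^\beta$, and the FC takes $z=y$.

In both modes,
$$z=\operatorname{sgn}(v)\,|v/\epsilon|^\beta+\xi. \tag{14}$$

**Algorithm 1** Forward-only adaptive level set estimation

1. Set $t=0$ and $\hat{\mathcal S}=\emptyset$.
2. Sample at time $t$ and obtain $z$.
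3. Let $l$ be the largest integer in $\{1,\dots,L\}$ with $t\in h_l\mathbb Z$ and $|z|\ge4^{\beta l}$. If there is none, let $l=0$.
4. If $z>0$, add $[t,t+h_l)\cap[0,T]$ to $\hat{\mathcal S}$.
5. Replace $t$ by $t+h_l$. If $t<T$, return to line 2. Otherwise output $\hat{\mathcal S}$.

**Lemma 4** *For every $x\in\mathcal C$, Algorithm 1 has $\mathcal J\le C\epsilon$ and mean sampling rate at most $C\epsilon^{1-\kappa}$. Its mean transmit power is at most $C\epsilon^{-1-\kappa}$ in analog mode and $C\epsilon^{1-\kappa}$ in coded mode.*

*Proof:* The sampling instants depend on $x$, so we reduce all estimates to deterministic instants. Attach an independent noise variable to every point $s\in h_0\mathbb Z$, and define $z(s)$ by (14) whether or not $s$ is sampled. This does not change the law of the algorithm, because each point is visited at most once. Since $\kappa p/2=p+1$, (13) gives
$$\mathbb E\Big|\frac{v(s)-v(s')}{a_l}\Big|^p\le C\epsilon\,2^{-lp/2}\le C\epsilon\,2^{-l}\quad\text{for }|s-s'|\le h_{l+1}. \tag{15}$$

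Let $F_l(s)$ be the event $|z(s)|<4^{\beta(l+1)}$. On this event, $|v(s)|\le4a_l(1+|\xi|)^{1/\beta}$. Conditioning on $\xi$ and using (13), we obtain
$$\mathbb E\big[1+v(s)^2/a_l^2\,;\,F_l(s)\big]\le Ca_l. \tag{16}$$

Call the interval $[t,t+h_l)$ chosen by the algorithm a *step of level $l$*. The steps tile the time axis, and any two intervals from the grids $h_l\mathbb Z$ are nested or disjoint.

Suppose that a step of level $l<L$ starts at $s$. Let $s'$ be the left endpoint of the grid interval of length $h_{l+1}$ containing $s$. That interval is tiled by smaller steps, so a step of level at most $l$ starts at $s'$. Since $s'\in h_{l+1}\mathbb Z$, the event $F_l(s')$ must occur. Combining (15), (16) and $w^2\le1+|w|^p$ gives, for each $s\in h_l\mathbb Z$,
$$\mathbb E\big[1+v(s)^2/a_l^2\,;\,\text{a step of level }l\text{ starts at }s\big]\le Ca_l. \tag{17}$$
This also holds for $l=L$, because $a_L\ge1$.

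There are $1/h_l$ possible starting points per unit time, and $a_l/h_l=2^{-l}\epsilon^{1-\kappa}$. Summing (17) over $l$ bounds the sampling rate. Since $a_l\le4$, the symbol energy satisfies
$$u^2\le\begin{cases}C\epsilon^{-2}(1+v^2/a_l^2)&\text{in analog mode},\\ 2^{l/2}(1+v^2/a_l^2)&\text{in coded mode}.\end{cases}$$
Summing (17) with these factors gives both power bounds.

To bound the error at a fixed $t$, let $t^{(l)}=h_l\lfloor t/h_l\rfloor$. By (16), the event $|z(t^{(0)})|<1$ has probability at most $C\epsilon$. Outside this event, an error requires that, for some $0\le l\le L$,
$$|z(t^{(l)})|\ge4^{\beta l}\quad\text{and}\quad z(t^{(l)})\,v(t)\le0.$$
Let $z$ and $\xi$ be the values at $t^{(l)}$. There are two cases.

If $|\xi|\le|z|/2$, then $v(t^{(l)})$ has the sign of $z$ and magnitude at least $2^{-1/\beta}a_l$. Hence $|v(t)-v(t^{(l)})|\ge2^{-1/\beta}a_l$. By (15), this has probability at most $C\epsilon2^{-l}$.

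If $|\xi|>|z|/2$, then $|\xi|>4^{\beta l}/2$ and $|v(t^{(l)})|\le\epsilon(3|\xi|)^{1/\beta}$. By (13), this has probability at most
$$\epsilon\,\mathbb E\big[(3|\xi|)^{1/\beta}\,;\,|\xi|>4^{\beta l}/2\big].$$
The sum of both bounds over $l$ is at most $C\epsilon$. ■

**Theorem 4** *For $m=2,\dots,5$, there is a policy in $\Pi_m$ that meets the power constraint and has $\mathcal J\le C\,\mathcal E_m$ for every $x\in\mathcal C$.*

*Proof:* For $\Pi_2$, use sample and hold with $d=\epsilon^\kappa$. An error at $t\in[t_i,t_i+d)$ requires one of the events
$$|v(t_i)|\le\epsilon|\xi_i|,\qquad |v(t_i)|\le\epsilon,\qquad |v(t)-v(t_i)|\ge\epsilon.$$
By (13), $\mathcal J\le C\epsilon$.

For $\Pi_3$ and $\Pi_5$, use Algorithm 1 in analog and coded mode, respectively. For $\Pi_4$, sample at every point of $h_0\mathbb Z$ and run the coded mode, sending zero at the points that it skips. The sensor knows these points from the feedback. Lemma 4 gives $\mathcal J\le C\epsilon$ in all three cases.

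For $m=2,3,4,5$, the fraction of $P_0$ that is consumed is at most $C$ times, respectively,
$$\frac{d_c}{\epsilon^{\kappa}}+\frac{1}{\gamma_0\epsilon^{\kappa+2}},\qquad \frac{d_c}{\epsilon^{\kappa-1}}+\frac{1}{\gamma_0\epsilon^{\kappa+1}},\qquad \frac{d_c}{\epsilon^{\kappa}}+\frac{1}{\gamma_0\epsilon^{\kappa-1}},\qquad \frac{d_c}{\epsilon^{\kappa-1}}+\frac{1}{\gamma_0\epsilon^{\kappa-1}}.$$
The constraint therefore holds with $\epsilon=C'\mathcal E_m$ for a large constant $C'$. If this value is at least one, the policy that takes no samples suffices. ■

Combining Theorems 1–4 gives the main result.

**Corollary 1** *Let $\gamma>0$, $2\le p<\infty$, $K>\|Z\|_p$, $\gamma_0\ge1$ and $0\le d_c\le1$. For $m=1,\dots,5$,*
$$c\,\mathcal E_m\le\inf_{\Pi_m}\mathcal J(x^*)\le\inf_{\Pi_m}\,\sup_{x\in\mathcal C}\mathcal J(x)\le C\,\mathcal E_m.$$
*The first infimum is over policies that meet the power constraint on $x^*$, and the second is over those that meet it throughout $\mathcal C$.*

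## V. Numerical Examples and Discussion

Fix $E_c>0$ and $\sigma^2>0$, and let $P_0\to\infty$. The minimax error is then of order $P_0^{-r}$. Table II gives $r$, evaluated from Corollary 1.

**Table II. Minimax error exponents**

| | $\Pi_1$ | $\Pi_2$ | $\Pi_3$ | $\Pi_4$ | $\Pi_5$ |
|---|---|---|---|---|---|
| $p=2$ | $1/6$ | $1/5$ | $1/4$ | $1/3$ | $1/2$ |
| $p=4$ | $1/5$ | $2/9$ | $2/7$ | $2/5$ | $2/3$ |
| General $p$ | $\frac p{4p+4}$ | $\frac p{4p+2}$ | $\frac p{3p+2}$ | $\frac p{2p+2}$ | $\frac p{p+2}$ |

The first row uses only the marginal law and the covariance. The second row applies, for example, when the increments have kurtosis at most $3.01$ at every lag, compared with $3$ for the GP. For every finite $p$, the first exponent is below the second, and both are below the Gaussian value $1/4$.

The results also give the required sampling rate. For $p=2$, sample and hold attains the order $P_0^{-1/5}$ at a rate of order $P_0^{3/5}$. By (12), no uniform rate of smaller order can do so.

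The process $x^*$ is built for a given threshold, and some such dependence is unavoidable. The error probability of GP regression at time $t$, integrated over all thresholds, equals $\mathbb E|x(t)-\hat m(t)|\le\sigma_e$. With the period in Theorem 3, this is $O(P_0^{-1/4})$ throughout $\mathcal C$.

Although the moment bounds do not preserve the Gaussian order for fixed analog sensing, a condition on the two-point regression does.

**Proposition 1** *Suppose that $x$ satisfies Assumptions 1) and 2), and that $\mathbb E[x(t)\mid x(0)]=e^{-t}x(0)$ for $t>0$. Then sample and hold achieves $\mathcal J\le6(d_c^{1/2}+\gamma_0^{-1/4})$ within the power constraint. The regression condition holds for every reversible Markov process satisfying 1) and 2).*

*Proof:* By stationarity and the regression condition,
$$2\,\mathbb E\big[|v(t)|\,;\,v(0)v(t)<0\big]=\mathbb E\big[(x(0)-x(t))\operatorname{sgn}v(0)\big]=2\phi(\gamma)(1-e^{-t}).$$
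Hence $\mathbb P(v(0)v(t)<0)\le\epsilon+t/\epsilon$. With $d=\epsilon^2$ and $E=\epsilon^{-2}$, the noise adds at most $\epsilon$, so $\mathcal J\le3\epsilon$. The choice $\epsilon=2(d_c^{1/2}+\gamma_0^{-1/4})$ meets the power constraint.

For a reversible Markov process, the transition operators $\mathsf T_t$ are self-adjoint in $L^2(\phi)$. With $f(w)=w$, Assumption 2) gives
$$\|\mathsf T_tf-e^{-t}f\|_2^2=k(2t)-2e^{-t}k(t)+e^{-2t}=0.\qquad■$$

## VI. Conclusions

We have determined, up to constants, the minimax error of power-constrained LSE at a positive threshold for stationary processes with normal marginals and exponential covariance. One continuous ergodic process gives the lower bounds for all five architectures. The $P_0^{-1/4}$ guarantee of [1] does not extend to this class, where the worst-case error of GP regression is of order $P_0^{-1/6}$. A better estimator improves it to $P_0^{-1/5}$, adaptive analog sensing to $P_0^{-1/4}$, and coding to $P_0^{-1/3}$ with fixed instants or $P_0^{-1/2}$ with adaptive ones. The sharp constants remain open.
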